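# Sharp Population Size Thresholds for the Non-Dominated Sorting Genetic Algorithm II (NSGA-II)

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng and Doerr proved that the NSGA-II covers the $n+1$ points of the Pareto front of OneMinMax in expected $O(n\log n)$ iterations when its population size $N$ is at least $4(n+1)$, and that one variant needs exponential time when $N=n+1$. Bian and Qian showed that $2(n+1)$ suffices with stable sorting. We determine what happens below these sizes, for four parent selection schemes and two mutation operators. The answer depends on how ties are sorted in the crowding distance computation.

With worst-case ties, the runtime becomes polynomial at $N=4(n+1)-\Theta(n^{3/4}\log^{1/4}n)$. With stable sorting, it does so at $N=2(n+1)-\Theta(\sqrt{n\log n})$. With random ties, $N\ge3.42(n+1)$ gives $O(n\log n)$ iterations, whereas every $N\le3.2(n+1)$ gives an exponential runtime. We also lower the population size required for LeadingOnesTrailingZeroes.

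## 1 Introduction

The NSGA-II [DPAM02] is the standard evolutionary algorithm for problems with conflicting objectives. Its population size $N$ is a critical parameter. A small population loses solutions already found, and a large one increases the cost of an iteration without reducing their number [DQ23].

Zheng and Doerr [ZD23] gave the first runtime analysis of this algorithm. They considered OneMinMax and LeadingOnesTrailingZeroes (LOTZ), whose Pareto fronts have $M=n+1$ points. For $N\ge4M$ they proved expected runtimes of $O(n\log n)$ and $O(n^2)$ iterations, however ties are sorted in the crowding distance. For $N=M$ they proved an exponential lower bound on OneMinMax when each parent creates one offspring by one-bit mutation. Bian and Qian [BQ22] obtained the same upper bounds from $N=2M$ on, for a version with crossover, assuming that sorting preserves or reverses the order of tied individuals. Doerr and Qu [DQ23] proved matching lower bounds above these sizes and studied random ties, for which the known requirement is still $4M$.

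Later work reduced the population size by changing the algorithm, for example with an archive [BRLQ24] or a new crowding distance [ZGD24]. Further negative results concern three or more objectives [ZD24, DKK25, TZD27] or populations smaller than the front [ZD22]. To our knowledge, no superpolynomial lower bound on bi-objective OneMinMax was known for any $N>M$. In particular, it was open whether the factors $4$ and $2$ are necessary.

**Our Contributions.** We study the unmodified NSGA-II in all eight variants of [ZD23]. The table lists our results on OneMinMax, where $c>0$ is a small constant. Aligned ties include stable sorting and the assumption of [BQ22].

| Ties | Efficient, previously | $O(n\log n)$ iterations, here | Superpolynomial, here |
|---|---|---|---|
| worst case | $N\ge4M$ | $N\ge4M-cn^{3/4}\ln^{1/4}n$ | $N\le4M-\omega(n^{3/4}\log^{1/4}n)$ |
| aligned | $N\ge2M$ | $N\ge2M-c\sqrt{n\ln n}$ | $N\le2M-\omega(\sqrt{n\log n})$ |
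| random | $N\ge4M$ | $N\ge3.42M$ | $N\le3.2M$ |

The first two rows are tight including the order of the second term (Corollary 17). More precisely, let $q=4$ or $q=2$, respectively, and let $N=qM-k$. Then the expected runtime is $\exp(\Theta(k^q/n^{q-1}))$ whenever this exponent lies between $C\ln n$ and $n^{1/3}$, for a suitable constant $C$ (Theorems 5 and 11). A constant factor below the thresholds, and for $N\le3.2M$ with random ties, a constant fraction of the front is missing for an exponential time (Theorem 16).

For LOTZ, we prove the $O(n^2)$ guarantee for $N\ge4M-c\sqrt n$ with arbitrary ties and for $N\ge3.42M$ with random ties (Theorem 8). Finally, a suitable way of sorting ties makes a population size $(2-\varepsilon)M$ efficient on OneMinMax (Proposition 18). So the lower bounds have to depend on the ties.

The earlier guarantees rest on the fact that Pareto front points are never lost. Near the thresholds they can be lost, and we weigh the rate of loss against the rate of repair. The lower bounds show that the individuals with positive crowding distance multiply until they no longer fit into the population.

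Section 2 describes the algorithm and our tools. Sections 3 and 4 contain the upper bounds, Section 5 the lower bounds, and Section 6 the conclusion.

## 2 Preliminaries

We maximize two objectives on $\{0,1\}^n$. OneMinMax is $f(x)=(n-|x|,|x|)$, where $|x|$ is the number of ones. LOTZ returns the number of leading ones and the number of trailing zeros. Both have the Pareto front $\{(i,n-i):i\in[0..n]\}$, and both admit at most $M=n+1$ pairwise incomparable objective values. We call $0^n$ and $1^n$ the extremal solutions. Populations are multisets, and $u(S)$ is the number of Pareto front points not covered by $S$.

Throughout, $n$ is sufficiently large and $N\ge M$. We write *w.o.p.* for "with probability $1-e^{-\Omega(n)}$".

For OneMinMax we use the following terms.

- The *level* of $x$ is $|x|$, and $S(i)$ is the number of individuals of $S$ on level $i$.
- A *hole* is an uncovered level, and a *gap* is a maximal interval of holes.
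- Level $i\in[1..n-1]$ is *plain* if $i-1$, $i$ and $i+1$ are covered.
- The *outer neighbor* of $i\in[1..n-1]$ is $i-1$ if $i\le n/2$, and $i+1$ otherwise. Distinct levels have distinct outer neighbors.

### The NSGA-II

The initial population $P_0$ consists of $N$ independent uniform bit strings. Iteration $t$ chooses $N$ parents from $P_t$ and mutates each of them independently. The offspring and $P_t$ together form $R_t$. Individuals are compared first by their rank in the non-dominated sorting and then by their crowding distance within this rank. The $N$ best individuals of $R_t$ form $P_{t+1}$, with remaining ties broken uniformly at random. The runtime is $T=\min\{t:u(P_t)=0\}$, which corresponds to $N(T+1)$ evaluations.

As in [ZD23], parents are chosen in one of four ways:

- each individual once (*fair selection*);
- $N$ times uniformly at random (*uniform selection*);
- by $N$ independent binary tournaments between distinct individuals;
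- by the tournaments along two independent random perfect matchings of $P_t$ (*two-permutation selection*, $N$ even).

Tournaments use the ranks and crowding distances in $P_t$, and a coin decides draws. Mutation flips one random bit, or each bit independently with probability $1/n$. In both cases exactly a given bit is flipped with probability at least $1/(en)$. **All results hold for all eight variants.**

### Ties in the crowding distance

To compute crowding distances, a rank is sorted in ascending order of each objective. Individuals with equal objective value form a contiguous *block* in both sortings. The first and last positions of a block in the two sortings are its four *ends*. The *weight* of an end is the distance, in the sorted objective, to the adjacent block on that side, or $\infty$ if there is none. The crowding distance $\mathrm{cDis}(x)$ is the sum of the weights of the ends held by $x$, each divided by the range of its objective.

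The two ranges are equal on OneMinMax. They are also equal in the first rank on LOTZ once both extremal solutions are present. In these cases we omit the division. The finite weights are then positive integers with sum at most $4n$, and four ends have infinite weight. Hence

$$\sum_{x:\ \mathrm{cDis}(x)<\infty}\mathrm{cDis}(x)\le4n,\qquad |\{x:\mathrm{cDis}(x)\ge d\}|\le\frac{4n}d+4.\tag{1}$$

An individual is *marked* if it holds an end, that is, if its crowding distance is positive. Each block has between one and four marked individuals [ZD23, Lemma 1]. For $d\in\{1,2\}$, a block is *$d$-fragile* if all its ends have weight one and all its marked individuals, $4/d$ in number, have crowding distance $d$. On OneMinMax, the ends of a level all have weight one exactly when the level is plain.

A *tie rule* decides the order inside the blocks. It may be random and may depend on the past. Three types will matter.

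- A rule is *aligned* if the same individuals hold the ends in both sortings. A block of size $m$ then has $\min\{m,2\}$ marked individuals, each with $\mathrm{cDis}\ge2$.
- A rule is *spread* if a block of size $m$ has $\min\{m,4\}$ marked individuals.
- The *random* rule orders each block uniformly and independently in each sorting.

Under the random rule, a block of size $m$ has on average $\varphi(m)$ marked individuals, where
$$\varphi(0)=0,\qquad\varphi(1)=1,\qquad\varphi(m)=4-4/m\quad(m\ge2).$$
Indeed, two random pairs from $m$ elements share $4/m$ elements on average. The function $\varphi$ is increasing, concave and $1$-Lipschitz. For $m\ge3$, the pairs share exactly one element with probability $\frac{4(m-2)}{m(m-1)}\le\frac23$. For $m\ge4$, they are disjoint with probability at least $\frac16$.

Let $H_t$ be the number of marked individuals in the first rank of $R_t$, and call $X_t=\max\{0,H_t-N\}$ the *overflow*. If $X_t=0$, all of them survive and no Pareto front point is lost. Otherwise $P_{t+1}$ arises from them by deleting $X_t$ individuals of smallest crowding distance.

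### Tools

We use Chernoff and Hoeffding bounds and the additive drift theorem [HY01]. The latter says that a bounded non-negative process starting at $y$, and decreasing by at least $\Delta$ in expectation while positive, hits zero within expected $y/\Delta$ steps.

Call $x\in P_t$ *$\eta$-strong* if at least $\eta N$ other individuals of $P_t$ are not better than $x$.

**Lemma 1.** *Fix $P_t$, its sortings, and a constant $\eta\in(0,1]$.*

*(a) Each individual is chosen as a parent at most twice in expectation.*

*(b) There is $\rho=\rho(\eta)>0$ such that any $r\le\eta N/4$ distinct $\eta$-strong individuals are all chosen with probability at least $\rho^r$.*

*(c) All but $\eta N+1$ individuals are $\eta$-strong. An individual of rank one is $\frac1{10}$-strong if $\mathrm{cDis}=\infty$. When (1) applies, it is also $\frac1{10}$-strong if $\mathrm{cDis}\ge1$ and $N\ge3M$, or if $\mathrm{cDis}\ge2$ and $N\ge\frac32M$.*

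*(d) If a function $Z$ of the offspring changes by at most one when one offspring is replaced, then $\Pr[|Z-E[Z]|\ge x]\le2e^{-x^2/(24N)}$.*

*Proof.* (a) An individual takes part in two tournaments in expectation. The other schemes are clear.

(b) This is trivial for fair selection. For uniform selection and independent tournaments, each of $N$ independent trials picks a given strong individual with probability at least $\eta/N$. Thin these events to probability exactly $\eta/N$. Then each of the $r$ individuals is picked exactly once with probability
$$N(N-1)\cdots(N-r+1)\,(\eta/N)^r(1-r\eta/N)^{N-r}\ge(\eta/2)^re^{-2\eta r}.$$
For two-permutation selection, reveal the opponents of the $r$ individuals in the first matching one by one. Each time, at least $\eta N-2r\ge\eta N/2$ possible opponents are unmatched, not better, and not among the $r$ individuals. So the individual meets such an opponent and wins with probability at least $\eta/4$.

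(c) For the first claim, sort $P_t$ from worst to best. In the other three cases, by (1) the number of better individuals is at most $0$, $2n+4$ and $4n/3+4$, respectively.

(d) This is the method of bounded differences [McD89]. Expose the entries of the two permutations, if any, and then the remaining randomness of each offspring. A transposition changes at most two offspring. So the Doob martingale has at most $3N$ steps with differences at most $2$, and Azuma's inequality applies. ∎

**Lemma 2.** *A set of size $B$ contains $g$ disjoint groups of size $q$. Delete a uniformly random subset of size $x$, and let $W$ be the number of completely deleted groups.*

*(a) Any $j$ given groups are all deleted with probability at most $(x/B)^{qj}$.*

*(b) For all $y$, $\Pr[W\le y]\le\Pr[\mathrm{Bin}(g,(x/(2B))^q)\le y]+e^{-x/6}$.*

*(c) If $x\le k\le B/2$, then $\Pr[W=0]\ge(1-(2k/B)^q)^g-e^{-k/4}$.*

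*Proof.* Part (a) is immediate. Give the elements independent uniform labels in $[0,1]$ and delete the $x$ smallest. By Chernoff bounds, all labels below $x/(2B)$ are deleted except with probability $e^{-x/6}$. Likewise, only labels below $2k/B$ are deleted except with probability $e^{-k/4}$. The number of groups with all labels below $p$ is $\mathrm{Bin}(g,p^q)$. ∎

## 3 Runtime of the NSGA-II on OneMinMax

We first show that holes are repaired at a constant rate. Part (a) of the following lemma is known in similar form [ZD22, BQ22].

**Lemma 3.** *(a) The lowest and the highest level of $R_t$ always survive. Both extremal solutions are found within expected $O(n\log n)$ iterations.*

*(b) Let $N\ge3M$, or let $N\ge\frac32M$ and let every block contain an individual holding two ends. There is a constant $\gamma_1\in(0,1)$ such that any $r\le N/40$ levels whose outer neighbors are covered by $P_t$ all receive an offspring with probability at least $\gamma_1^r$.*

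*Proof.* (a) These levels contain individuals of infinite crowding distance, and at most four such individuals exist. By Lemma 1, the highest level rises from $n-j$ with probability $\Omega(j/n)$. Summing the waiting times for both sides gives the claim.

(b) By Lemma 1(c), each outer neighbor contains a $\frac1{10}$-strong individual. Such an individual mutates to the desired level with probability at least $1/(2e)$. Apply Lemma 1(b). ∎

Once both extremal solutions are present, every gap contains a level whose outer neighbor is covered. So under the assumptions of (b), each gap receives an offspring with probability at least $\gamma_1$.

Next we bound the losses. The lemma also covers LOTZ.

**Lemma 4.** *Let $q=4$ and the tie rule be arbitrary, or let $q=2$ and the rule be aligned. Let $N\ge qM-k$ with $k\le n/10$, and let $R_t$ contain both extremal solutions of OneMinMax or LOTZ. Then only $(4/q)$-fragile blocks of the first rank can be lost. Any $j$ given blocks of this rank are all lost with probability at most $(2k/n)^{qj}$. None is lost with probability at least $(1-(4k/n)^q)^M-e^{-k/4}$.*

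*Proof.* Since $H_t\le qM$, we have $X_t\le k$. Assume $X_t>0$. All marked individuals have $\mathrm{cDis}\ge4/q$. By (1), at most $2n+4$ of them (for $q=4$) or $4n/3+4$ of them (for $q=2$) have a larger value. Hence $B\ge n/2$ individuals have $\mathrm{cDis}=4/q$, and the $X_t$ deleted individuals are a uniformly random subset of these.

A lost block has at most $q$ marked individuals, all with $\mathrm{cDis}=4/q$. Its ends have total weight at least $4$, so it is $(4/q)$-fragile. Now apply Lemma 2(a) and (c). ∎

Thus only plain levels are lost, and the selection never lengthens an existing gap. This allows a potential function that penalizes long gaps heavily.

**Theorem 5.** *Let $q=4$ and the tie rule be arbitrary, or let $q=2$ and the rule be aligned. Let $N\ge qM-k$, where $\kappa=k^q/n^{q-1}\in[1,n^{1/3}]$. Then on OneMinMax*
$$E[T]=O(n\log n)+e^{O(\kappa)}.$$
*In particular, $E[T]=O(n\log n)$ if $\kappa\le c\ln n$ for a sufficiently small constant $c>0$.*

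*Proof.* We have $k=o(n)$, so Lemmas 3 and 4 apply. By Lemma 3(a), we may start with both extremal solutions present. Give a gap of length $j$ the weight $\Lambda^{j-1}$, where $\Lambda=\sqrt n$. Let $\Psi(S)$ be the total weight of the gaps of $S$, and write $\Psi_t=\Psi(P_t)$.

If a gap receives an offspring, its remaining pieces have at most half of its weight. Hence $E[\Psi(R_t)]\le(1-\gamma_1/2)\Psi_t$.

By Lemma 4, each gap of $P_{t+1}$ is a gap of $R_t$ or an interval of newly lost levels. Let $p=(2k/n)^q\le16\kappa/n$, so that $\Lambda p\le\frac12$. The new gaps have expected weight at most $\sum_{j\ge1}Mp^j\Lambda^{j-1}\le2Mp\le64\kappa$. Therefore
$$E[\Psi_{t+1}\mid P_t]\le(1-\gamma_1/2)\Psi_t+64\kappa.\tag{2}$$

Let $\Psi^*=256\kappa/\gamma_1$, which is less than $\Lambda$. If $\Psi_t\le\Psi^*$, then there are at most $\Psi^*$ gaps, all of length one. By Lemma 3(b), they are all filled with probability at least $\gamma_1^{\Psi^*}$. Given this, by Lemma 4 nothing is lost with probability at least $e^{-O(\kappa)}-e^{-k/4}$. As $k\ge\sqrt n$, the second term is negligible. So in this case $\Psi_{t+1}=0$ with probability at least some $\pi=e^{-O(\kappa)}$.

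Define $Y_t=2/\pi+\ln(1+\Psi_t/\Psi^*)$ if $\Psi_t>0$, and $Y_t=0$ otherwise.

- If $\Psi_t>\Psi^*$, then (2) gives $E[\Psi_{t+1}]\le(1-\gamma_1/4)\Psi_t$. By Jensen's inequality, $E[Y_{t+1}]\le Y_t-\gamma_1/8$.
- If $0<\Psi_t\le\Psi^*$, then (2) gives $E[\Psi_{t+1}]\le\Psi^*$. Hence $E[Y_{t+1}]\le(1-\pi)\frac2\pi+\ln2\le Y_t-1$.

Since always $\Psi_t\le\Lambda^n$, additive drift bounds the expected remaining time by $O(1/\pi+n\log n)$. ∎

With random ties, the two sortings often mark the same individuals. This saves a constant factor.

**Lemma 6.** *Under the random rule with $N\ge3.42M$, for any $R_t$ whose first rank has at most $M$ blocks, w.o.p. $X_t=0$.*

*Proof.* The line $(58+2m)/21$ agrees with $\varphi$ at $m=6$ and $m=7$. By concavity it bounds $\varphi$ from above on all integers $m\ge0$. The block sizes sum to at most $2N$, so
$$E[H_t]\le\frac{58M+4N}{21}\le N-\frac M{150}.$$
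The blocks contribute independently and at most four each. Hoeffding's inequality gives the claim. ∎

**Theorem 7.** *Under the random rule with $N\ge3.42M$, we have $E[T]=O(n\log n)$ on OneMinMax.*

*Proof.* Wait for both extremal solutions. Afterwards, while holes exist, an iteration fills one with probability at least $\gamma_1$. By Lemma 6, it creates at most $Me^{-\Omega(n)}$ holes in expectation. Additive drift for $u(P_t)$ gives $O(n)$ further iterations. ∎

## 4 Runtime of the NSGA-II on LeadingOnesTrailingZeroes

On LOTZ, a missing point is repaired only at rate $\Omega(1/n)$, so we can afford fewer losses.

**Theorem 8.** *There is a constant $c>0$ such that $E[T]=O(n^2)$ on LOTZ if $N\ge4M-c\sqrt n$ and the tie rule is arbitrary, or if $N\ge3.42M$ and the rule is random.*

*Proof.* As in [ZD23, Theorem 9], the largest first objective value is attained by an individual of rank one and infinite crowding distance. So this value never decreases. By Lemma 1, it increases with probability $\Omega(1/n)$. The same holds for the second objective. Hence both extremal solutions are found within expected $O(n^2)$ iterations, and they are never lost.

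From then on, while $u(P_t)>0$, some covered Pareto front point is adjacent to an uncovered one. A marked individual in its block is $\frac1{10}$-strong. It generates the missing point with probability at least $\rho/(en)$, where $\rho=\rho(\frac1{10})$.

In the first case, Lemma 4 bounds the expected number of lost points by $M(2c/\sqrt n)^4\le32c^4/n$. In the second case, Lemma 6 bounds it by $Me^{-\Omega(n)}$. For small $c$, both are at most $\rho/(2en)$. Additive drift for $u(P_t)$ completes the proof. ∎

## 5 Lower Bounds for Smaller Population Sizes

This section concerns OneMinMax. Let
$$\Phi_q(S)=\sum_{i=0}^n\min\{S(i),q\}.$$
For an aligned rule with $q=2$, and for a spread rule with $q=4$, we have $H_t=\Phi_q(R_t)$ and thus
$$\Phi_q(P_{t+1})=\min\{N,\Phi_q(R_t)\}\ge\Phi_q(P_t).\tag{3}$$
In these two cases we call $P_t$ *saturated* if $\Phi_q(P_t)=N$. By (3), an overflow leads to saturation, and saturation is permanent.

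### 5.1 Close to the Threshold

In this subsection, let $q=2$ and the rule be aligned, or let $q=4$ and the rule be spread. Let $N=qM-k$ with $k\le M/2$ and $\kappa=k^q/n^{q-1}\ge1$. Then Lemma 3(b) applies, and $\kappa\le k^2/n\le k$.

A saturated population has many levels with fewer than $q$ individuals. The offspring on these levels cause an overflow, and the overflow creates holes.

**Lemma 9.** *If $P_t$ is saturated, then $\Pr[u(P_{t+1})=0]=O(1)\,e^{-\Omega(\kappa)}$.*

*Proof.* Let $x=\gamma_1k/(4q)$. We first show that, except with probability $2e^{-\Omega(k^2/n)}$, either $R_t$ has a hole or $X_t\ge x$.

If $u(P_t)\ge k/(4q)$, then filling all holes forces $X_t\ge k/(4q)$. So assume $u(P_t)<k/(4q)$. At least $k/q$ levels have fewer than $q$ individuals, and at least $k/q-k/(4q)-2\ge k/(2q)$ of them have a covered outer neighbor. By Lemma 3(b), $E[\Phi_q(R_t)]\ge N+2x$. Lemma 1(d) gives the claim.

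Now let $R_t$ have no hole and let $X_t\ge x$. As $\Phi_q(R_t)\ge qM-k$, at most $k$ levels have fewer than $q$ individuals. So at least $M/2-2$ levels are $(4/q)$-fragile. The number of individuals with the smallest positive crowding distance $4/q$ therefore lies in $[M-4,qM]$, and $X_t\le k$ random ones of them are deleted. By Lemma 2(b), no level is lost with probability at most
$$\exp\Big(-\big(\tfrac M2-2\big)\big(\tfrac x{2qM}\big)^q\Big)+e^{-x/6}\le2e^{-\Omega(\kappa)}.\qquad∎$$

It remains to exclude that the front is covered before saturation. The reason is that the interior fills up before the population reaches both extremal solutions.

**Lemma 10.** *Let $\sigma$ be the first time at which $P_t$ is saturated. For every $\tau\ge1$, we have $\Pr[T\le\min\{\sigma,\tau\}]=O(n\tau)\,e^{-\Omega(k^2/n)}$.*

*Proof.* Let $a_t$ and $b_t$ be the lowest and the highest level of $P_t$. Mutation multiplies $2^{|x|}$ by at most $e$ in expectation. By Lemma 1(a), an iteration thus multiplies $\sum_{x\in P_t}2^{|x|}$ by at most $1+2e<7$ in expectation. Markov's inequality gives
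$$\Pr[b_{t+j}\ge b_t+d\mid P_t]\le N7^j2^{-d},\tag{4}$$
and a symmetric bound holds for $a_t$.

Let $\ell=\lfloor k/(4q)\rfloor$, $w=\lfloor\ell/8\rfloor$ and $g=\lfloor\gamma_1w/4\rfloor$. All three are $\Theta(k)$. Let $t_1\le T$ be the first time with $a_t\le\ell$ and $b_t\ge n-\ell$. We need only consider runs with $t_1\le\tau$. We exclude two events:

- Some initial individual has distance at least $g/2$ from level $n/2$. This has probability at most $2Ne^{-g^2/(2n)}$.
- One of the first $\tau$ iterations moves $a_t$ or $b_t$ by $g$ or more. By (4), this has probability at most $14N\tau2^{-g}$.

Then $t_1\ge1$, and one side has only just crossed its mark at time $t_1$, say $b_{t_1}<n-\ell+g\le n-\ell/2$. By (4), we have $T>t_1+w$ except with probability $N7^w2^{-\ell/2}\le N2^{-\ell/8}$. It remains to show $\sigma\le t_1+w$.

Fix $i$ with $\ell<i\le n/2$. Call an iteration $t\ge t_1$ a success for $i$ if level $j+1$ receives an offspring, where $j$ is the highest level below $i$ covered by $P_t$. By Lemma 3(b), this has probability at least $\gamma_1$ regardless of the past. Since $g+q\le\gamma_1w/2$, the $w$ iterations from $t_1$ on contain $g+q$ successes except with probability $e^{-\gamma_1w/8}$. We assume this for all such $i$, and symmetrically for $n/2<i<n-\ell$.

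Suppose that $\sigma>t_1+w$. Then no overflow occurs before time $t_1+w$, so up to then $\min\{P_{t+1}(i),q\}=\min\{R_t(i),q\}$ for all $i$. In particular no level is lost, and all gaps of $P_{t_1}$ between $a_{t_1}$ and $b_{t_1}$ are shorter than $g$. Hence $g$ successes for $i$ cover its outer neighbor, and $q$ further ones put $q$ individuals on level $i$. This gives
$$\Phi_q(P_{t_1+w})\ge q(M-2\ell-2)>qM-k=N,$$
which is impossible. ∎

**Theorem 11.** *Let $q=2$ and the rule be aligned, or let $q=4$ and the rule be spread. There is a constant $C$ with the following property. If $N=qM-k$ with $k\le M/2$ and $\kappa=k^q/n^{q-1}\ge C\ln n$, then on OneMinMax $T\ge e^{\Omega(\kappa)}$ with probability $1-e^{-\Omega(\kappa)}$.*

*Proof.* Lemmas 9 and 10 and a union bound give $\Pr[T\le\tau]=O(n\tau)e^{-\Omega(\kappa)}$. Take $\tau=e^{c\kappa}$ for a small constant $c>0$. ∎

### 5.2 A Constant Factor Below the Threshold

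From now on $M\le N\le4M$. Let $K(j,i)$ be the probability that mutation takes level $j$ to level $i$.

We use three facts: many holes do not vanish at once, many levels receive offspring, and a large overflow creates many holes. The first and the third extend the ideas of [ZD23, Lemmas 10 and 11].

**Lemma 12.** *For every $\varepsilon\in(0,1)$ there is $\varepsilon'>0$ such that $u(P_t)\ge\varepsilon n$ implies $u(R_t)\ge\varepsilon'n$ w.o.p.*

*Proof.* Condition on the $N$ chosen parents, and let $\mu_i$ be the expected number of offspring on level $i$. As $\sum_i\mu_i=N$, at most $\varepsilon n/4$ levels have $\mu_i>20/\varepsilon$. So at least $\varepsilon n/4-2$ holes $i$ satisfy $\mu_i\le20/\varepsilon$ and $\varepsilon n/4\le i\le n-\varepsilon n/4$.

For both mutation operators, each parent hits such a hole with probability $p\le1-\varepsilon/5$. Since then $1-p\ge e^{-5p/\varepsilon}$, the hole stays empty with probability at least $e^{-100/\varepsilon^2}$. The mutations are independent, so bounded differences give the claim. ∎

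**Lemma 13.** *For every $\varepsilon\in(0,1)$ there is $\gamma(\varepsilon)\in(0,1)$ with the following property. If $u(P_t)\le\varepsilon n/10$ and $I$ is a set of at least $\varepsilon n$ levels, then w.o.p. at least $\gamma(\varepsilon)n$ levels of $I$ receive two or more offspring.*

*Proof.* Let $\eta=\varepsilon/100$. By Lemma 1(c), at most $\varepsilon n/20$ covered levels contain no $\eta$-strong individual. Remove from $I$ the neighbors of these levels, the neighbors of holes, and the levels within distance $\varepsilon n/10$ of $0$ or $n$. At least $\varepsilon n/2-2$ levels remain.

Each of them has an $\eta$-strong individual on both adjacent levels. Both individuals are chosen and mutated onto it with probability at least $(\rho(\eta)\varepsilon/(10e))^2$. Apply Lemma 1(d). ∎

Let $\gamma_0=\gamma(1/2)$. Taking for $I$ the plain levels of $P_t$, we obtain:
$$\text{if }u(P_t)\le n/20,\text{ then w.o.p. at least }\gamma_0n\text{ plain levels have }R_t(i)\ge3.\tag{5}$$

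**Lemma 14.** *For every $\varepsilon\in(0,1)$ there is $\varepsilon'>0$ with the following property. Let $d\in\{1,2\}$. If $R_t$ has at least $N+\varepsilon n$ individuals with $\mathrm{cDis}\ge d$ and at least $\varepsilon n$ levels that are $d$-fragile, then w.o.p. $u(P_{t+1})\ge\varepsilon'n$.*

*Proof.* All individuals with $\mathrm{cDis}<d$ are deleted. So are at least $\varepsilon n$ random ones of the at most $4M$ individuals with $\mathrm{cDis}=d$. Apply Lemma 2(b) and a Chernoff bound. ∎

For the random rule we need a substitute for (3). The next lemma shows that the number of marked individuals tends to grow while it is below $3.2M$. Let $\delta(S)=\sum_i(2-S(i))^+$.

**Lemma 15.** *There are constants $\beta,C>0$ such that for $N\le3.2M$, for every $P_t$ and all sortings of it,*
$$E\Big[\sum_i\varphi(R_t(i))\Big]\ge\Phi_4(P_t)+\beta n-C\delta(P_t)-o(n).$$

*Proof.* Write $s_i=P_t(i)$, $\delta=\delta(P_t)$, $c=N/M$ and $y=\Phi_4(P_t)/M\le c$. Let $\Sigma$ be the left-hand side. We may assume $\delta\le n/20$, since otherwise the claim is trivial for $\beta\le1$ and $C\ge100$.

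*Case 1: $c\le2+\gamma_0/3$.* As $\varphi(m)\ge8/3$ for $m\ge3$, (5) gives
$$\Sigma\ge2M-\delta+\tfrac23\gamma_0n-o(n)\ge N+\tfrac13\gamma_0n-\delta-o(n).$$

The other cases need two preparations. First, $K(j,i)\le1/|i-j|!$, so $\sum_jK(j,i)=O(1)$, and the terms with $|i-j|>\ln n$ contribute $o(1)$. Apply the same mutation to two strings that differ in $|i-j|$ bits. This shows that the displacements from levels $i$ and $j$ have total variation distance at most $|i-j|/n$. Thus $K(i-d,i)=K(i,i+d)+O(|d|/n)$. Summing over $|d|\le\ln n$ gives
$$\sum_{j:\,|j-i|\le\ln n}K(j,i)=1\pm o(1)\qquad\text{uniformly for }\ln n\le i\le n-\ln n.\tag{6}$$

Second, let $G(s,a)=E[\varphi(s+\mathrm{Poi}(a))]$. Like $\varphi$, it is increasing, concave and $1$-Lipschitz in each variable. A sum $A$ of independent Bernoulli variables with mean $a$ is below $\mathrm{Poi}(a)$ in the convex order [SS07]. Hence $E[\varphi(s+A)]\ge G(s,a)$. For $s\ge2$, we have $G(s,a)=4-4\int_0^1z^{s-1}e^{a(z-1)}dz$, so
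$$G(2,a)=4-\frac{4(a-1+e^{-a})}{a^2},\qquad G(4,a)=4-\frac{4(a^3-3a^2+6a-6+6e^{-a})}{a^4}.$$
This gives the following lower bounds on $G(s,a)$.

| | $a=2$ | $a=8/3$ | $a=4$ |
|---|---|---|---|
| $s=2$ | 2.86 | 3.02 | 3.24 |
| $s=4$ | 3.29 | 3.36 | 3.46 |

By concavity, for $s\in\{2,3,4\}$ and $a\in[2,4]$,
$$G(s,a)\ge2.86+0.15(s-2)+0.15(a-2),\qquad G(s,\tfrac83)\ge3.02+0.17(s-2).\tag{7}$$
Let $\tilde s_i=\min\{4,\max\{2,s_i\}\}$. Then $\sum_i\tilde s_i\ge yM$ and $\sum_i(\tilde s_i-s_i)^+=\delta$.

*Case 2: fair or uniform selection.* The number of offspring on level $i$ is a sum of independent Bernoulli variables with mean $a_i=\sum_js_jK(j,i)$. Let $\tilde a_i=\sum_j\tilde s_jK(j,i)$. Then $\sum_i(\tilde a_i-a_i)^+\le\delta$ and $\sum_i\tilde a_i=\sum_i\tilde s_i$. All $\tilde a_i$ are $O(1)$, and by (6) all but $O(\log n)$ of them lie in $[2-o(1),4+o(1)]$. By (7),
$$\Sigma\ge\sum_iG(\tilde s_i,\tilde a_i)-2\delta\ge(2.86+0.3(y-2))M-2\delta-o(n).$$
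For $y\le3.2$, the bracket is at least $y+0.02$.

*Case 3: tournaments and $c>2+\gamma_0/3$.* Call a level *good* if it is plain in $P_t$ and has $s_i\ge2$. Only $O(\delta+1)$ levels are not good. Marked individuals on good levels have crowding distance $1$ or $2$, so only $O(\delta+1)$ individuals have a larger one.

Let $n_d$ and $n_{\ge d}$ count the individuals of $P_t$ with $\mathrm{cDis}=d$ and $\mathrm{cDis}\ge d$. By (1), individuals with crowding distance $1$ and $2$ lose a tournament with probability at most
$$\frac{n_{\ge2}+n_1/2}{N-1}\le\frac{2n+4}{N-1}\qquad\text{and}\qquad\frac{n_{\ge3}+n_2/2}{N-1}\le\frac{n+O(\delta+1)}{N-1},$$
respectively. Up to an error of $O((\delta+1)/n)$, their expected numbers of offspring are thus at least $2-4/c$ and $2-2/c$. A good level has four ends of weight one. So, up to such an error, its marked individuals together expect at least
$$4\min\{2-4/c,\ 1-1/c\}\ge\alpha:=\min\{8-16/c,\ 8/3\}$$
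offspring.

Let $A_i$ count the offspring on level $i$ whose parent is marked and lies on a good level within distance $\ln n$ of $i$. Let $a_i=E[A_i]$. By (6) and $\sum_iK(j,i)=1$, we have $\sum_i(\alpha-a_i)^+=O(\delta)+o(n)$.

For independent tournaments, $A_i$ is binomial. For two-permutation selection, $A_i$ involves $O(\log n)$ potential parents. Their opponents are independent and uniform up to total variation distance $O(\log^2n/n)$. So up to this distance, $A_i$ is a sum of independent Bernoulli variables with mean $a_i\pm o(1)$. As $\varphi\le4$, in both schemes
$$\Sigma\ge\sum_iG(\tilde s_i,\alpha)-O(\delta)-o(n).$$

If $c\ge3$, then $\alpha=8/3$. By (7), the sum is at least $(3.02+0.17(y-2))M\ge(y+0.02)M$.

If $c<3$, the sum is at least $M\psi(c)$, where $\psi(c)=G(2,8-16/c)$. The function $\psi$ is concave on $[2,3]$, with $\psi(2)=2$ and $\psi(3)\ge3.02$. Hence $\psi(c)\ge c+0.02(c-2)\ge y+0.02\gamma_0/3$. ∎

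Combining these lemmas gives the exponential lower bound.

**Theorem 16.** *Let $\varepsilon\in(0,1)$ be a constant, and consider OneMinMax in one of the following settings.*

*(a) The rule is aligned and $M\le N\le(2-\varepsilon)M$.*

*(b) The rule is spread and $3M\le N\le(4-\varepsilon)M$.*

*(c) The rule is random and $M\le N\le3.2M$.*

*Then w.o.p. each of the first $e^{\Omega(n)}$ populations $P_t$ misses $\Omega(n)$ points of the Pareto front.*

*Proof.* We show that there are constants $L$ and $\eta>0$ such that, from any $P_t$, w.o.p. one of $P_t,\dots,P_{t+L}$ has more than $\eta n$ holes.

This suffices. Since $u(P_{s+1})\ge u(R_s)$, at most $L$ applications of Lemma 12 show that $P_{t+L}$ has $\Omega(n)$ holes w.o.p. The same holds for $P_0,\dots,P_{L-1}$, because w.o.p. $P_0$ lies between the levels $n/4$ and $3n/4$. A union bound over $t$ gives the theorem.

Below we invoke a bounded number of statements that hold w.o.p. given the past. We assume that all of them hold and that $P_t,\dots,P_{t+L}$ each have at most $\eta n$ holes, and we derive a contradiction. The constant $\eta$ is chosen last, below finitely many constants that do not depend on it. Each of these populations has at most $3\eta n+2$ levels that are not plain.

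*Settings (a) and (b).* Let $q=2$ or $q=4$, respectively. In each $P_s$, at least $\varepsilon n/4$ levels have fewer than $q$ individuals. By Lemma 13, $H_s\ge\Phi_q(P_s)+\gamma n$ with $\gamma=\gamma(\varepsilon/4)$. By (3), the population is saturated after at most $\lceil5/\gamma\rceil$ iterations. In the next iteration,
$$H_s\ge N+\gamma n\ge(q-1)M+\gamma n.$$
So at least $\gamma n$ levels have $q$ marked individuals, and at least $\gamma n/2$ of them are plain and thus $(4/q)$-fragile. Lemma 14 gives more than $\eta n$ holes.

*Setting (c) with $N\le(1+\varepsilon_0)M$, where $\varepsilon_0=\gamma_0/40$.* For small $\eta$ we have $N+\eta n\le M+\gamma_0n/16$. By (5), $H_t\ge M-\eta n+\gamma_0n\ge N+\gamma_0n/2$. Each plain level with at least three individuals is $1$- or $2$-fragile with probability at least $1/3$, independently of the others. So at least $\gamma_0n/4$ levels are.

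If at least $\gamma_0n/16$ levels are $1$-fragile, apply Lemma 14 with $d=1$. Otherwise at least $3\gamma_0n/16$ levels are $2$-fragile. Every covered level that is not $1$-fragile contains an individual with $\mathrm{cDis}\ge2$, and a $2$-fragile level contains two. So there are at least $M-\eta n+\gamma_0n/8\ge N+\gamma_0n/16$ such individuals, and Lemma 14 applies with $d=2$. Either way, $u(P_{t+1})>\eta n$.

*Setting (c) with $N>(1+\varepsilon_0)M$.* With $\beta$ and $C\ge100$ from Lemma 15, let
$$\varepsilon_1=\frac\beta{12C},\qquad\xi=\min\Big\{\varepsilon_1,\frac{\gamma(\varepsilon_1)}2,\frac\beta8\Big\}.$$

We first show $X_s\le\xi n$ for $t<s<t+L$. If $X_{s-1}=0$, then by (5) at least $\gamma_0n$ levels of $P_s$ have two or more individuals. If $X_{s-1}>0$, then $P_s$ has at most four individuals per level, so at least $(N-M)/3$ levels have two or more. In both cases $P_s$ has at least $\varepsilon_0n/4$ plain levels with two or more individuals. By Lemma 13, $\Omega(n)$ plain levels have $R_s(i)\ge4$. Each is $1$-fragile with probability at least $1/6$, so $\Omega(n)$ of them are. By Lemma 14, $X_s>\xi n$ would now create more than $\eta n$ holes.

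Next, a level with $m$ individuals has at least $\min\{m,2\}$ marked ones. Hence $\delta(P_{s+1})\le\delta(R_s)+\xi n$, and clearly $\delta(R_s)\le\delta(P_s)$. If $\delta(P_s)\ge2\varepsilon_1n$, then at least $\varepsilon_1n$ levels have fewer than two individuals, and Lemma 13 gives $\delta(R_s)\le\delta(P_s)-\gamma(\varepsilon_1)n$. So after at most $\lceil5/\gamma(\varepsilon_1)\rceil+1$ iterations, $\delta(P_s)$ is at most $3\varepsilon_1n$, and it stays so.

From then on we use Lemma 15. By Lemma 1(d) for the offspring and Hoeffding's inequality for the sortings, $H_s\ge\Phi_4(P_s)+\frac58\beta n$. Therefore
$$\Phi_4(P_{s+1})\ge H_s-X_s\ge\Phi_4(P_s)+\beta n/2.$$
As $\Phi_4\le4M$, this cannot hold $\lceil9/\beta\rceil$ times in a row. This is the desired contradiction for $L=\lceil5/\gamma(\varepsilon_1)\rceil+\lceil9/\beta\rceil+2$. ∎

**Corollary 17.** *On OneMinMax, the following holds.*

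*(a) With an aligned rule, $E[T]$ is polynomial in $n$ if and only if $N\ge2M-O(\sqrt{n\log n})$.*

*(b) $E[T]$ is polynomial in $n$ for every tie rule if and only if $N\ge4M-O(n^{3/4}\log^{1/4}n)$.*

*Proof.* Sufficiency is Theorem 5. For necessity in (a), use Theorem 11 for $N\ge1.5M$ and Theorem 16(a) below that. For (b), use Theorem 11 for $N\ge3.5M$, Theorem 16(b) for $3M\le N\le3.5M$, and Theorem 16(c) below that. ∎

### 5.3 A Tie Rule Below the Factor Two

The lower bound for aligned rules does not extend to all rules. The *rotated* rule orders a block as $(x_2,\dots,x_m,x_1)$ in the second sorting when it is ordered as $(x_1,\dots,x_m)$ in the first.

**Proposition 18.** *There is a constant $\varepsilon>0$ such that the rotated rule with $N\ge(2-\varepsilon)M$ gives $E[T]=O(n\log n)$ on OneMinMax.*

*Proof.* By Theorem 5, we may assume $N\le4M$. The two sortings traverse the levels in opposite directions. So $x_1$ holds both ends on one side of its block and has $\mathrm{cDis}\ge2$. If $m\ge3$, the other two ends are held by different individuals. These have $\mathrm{cDis}=1$ unless the adjacent level on their side is a hole or does not exist.

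Let $b$ be the number of plain levels with $R_t(i)\ge3$. The number of individuals of $R_t$ with $\mathrm{cDis}\ge2$ is then at most
$$2(M-u(R_t))+(u(R_t)+1)-b=2M+1-u(R_t)-b.$$
By Lemma 12 if $u(P_t)\ge n/20$, and by (5) otherwise, this is w.o.p. at most $(2-\varepsilon)M$ for some constant $\varepsilon\in(0,\frac12]$. In that case all these individuals survive and no level is lost. Lemma 3(b) applies, and we conclude as in Theorem 7. ∎

## 6 Conclusion

The population size that the NSGA-II needs on OneMinMax is governed by the order of tied individuals, a detail that the definition of the algorithm leaves open. The factor $4$ of [ZD23] is optimal in the worst case, and the factor $2$ is optimal for stable sorting. In both cases we found the order of the second term of the threshold. With random ties, the required factor lies between $3.2$ and $3.42$.

We have not determined the exact threshold for random ties or the best possible tie rule, and we prove no lower bounds for LOTZ. Our results are asymptotic, and the constants in the exponents are small. The experiments in [ZD23] show a good performance at $N=1.5(n+1)$ for $n\le400$. By Theorem 16, this cannot persist for large $n$ with aligned or random ties.
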